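# ON THE BEST CONTRACTION CONSTANT OF LOCAL MINIMIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider operators which fix the minimum point of a $\mu$-strongly convex function with $L$-Lipschitz gradient, and which are computed by a deterministic method in $N$ rounds, with a bounded number of local queries per round. In an infinite-dimensional Hilbert space, the least Lipschitz constant that such a method can guarantee is exactly $((L-\mu)/(L+\mu))^N$, the constant of $N$ gradient steps. The method may use derivatives of all orders, and its rules need not be linear, continuous or translation invariant. In $\mathbb R^d$, by contrast, $2d+2$ gradients per round give a constant at most $23d\kappa^{3/2}e^{-(N-1)/(2\sqrt\kappa)}$, where $\kappa=L/\mu$.

*AMS Subject Classification:* 90C25, 47H09, 68Q17

## 1. Introduction

Let $H$ be a real Hilbert space, let $0<\mu<L$, and put
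$$\kappa=\frac L\mu,\qquad \rho=\frac{L-\mu}{L+\mu}.$$
Denote by $\mathcal F$ the class of $C^\infty$ functions $f\colon H\to\mathbb R$ with $\mu I\le\nabla^2f\le LI$, and by $\hat x$ the minimum point of $f$.

A *method with $N$ rounds and width $w$* starts from a point $x\in H$. In each round it selects $w$ points of $H$, called *queries*, and receives the germs of $f$ at these points. In particular, it receives the values and all derivatives. After the last round it returns a point $T_f(x)$. The queries and the output are arbitrary functions of $x$ and of the answers from the preceding rounds. We speak of a *$q$-method* if
$$T_f(\hat x)=\hat x,\qquad \|T_f(x)-T_f(y)\|\le q\|x-y\|,\qquad x,y\in H,\ f\in\mathcal F. \tag{1}$$
The object of this paper is the number
$$Q(H,N,w)=\inf\{\,q\mid \text{there is a $q$-method on $H$ with $N$ rounds and width $w$}\,\}.$$

Janković and Jovanović [1] showed that $I-t\nabla f$ is a contraction precisely for $0<t<2/L_0$, where $L_0$ is the least Lipschitz constant of $\nabla f$. They then minimized $f$ by the method of contractible mappings. The number $Q$ measures how much this approach can gain when $I-t\nabla f$ is replaced by any other operator computed from local information. We prove that
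$$Q(H,N,w)=\rho^N\quad\text{if }\dim H=\infty,$$
so that nothing can be gained. An example shows that the assumption on the dimension cannot be dropped.

Two known results are needed, both for upper bounds only.

**THEOREM A** (see [2]). *For $f\in\mathcal F$ and $t=2/(L+\mu)$, the operator $I-t\nabla f$ is $\rho$-Lipschitz.*

**THEOREM B** (Nesterov; see [3, Theorem 3.18]). *Let $H=\mathbb R^d$ and $f\in\mathcal F$. Starting from $y$ and using $n$ gradients, the accelerated gradient method produces a point $Y_f(y)$ with*
$$\|Y_f(y)-\hat x\|\le\sqrt{1+\kappa}\;e^{-n/(2\sqrt\kappa)}\,\|y-\hat x\|.$$

In [3] the estimate is stated for function values, and the form above follows by strong convexity. Theorem B shows that, for large $\kappa$, the distance to $\hat x$ can be reduced much faster than $\rho^N$. Hence the value of $Q$ cannot be obtained from lower bounds on the error, such as those in [4] and [5].

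## 2. Properties of the number $Q(H,N,w)$

We first prove the lower bound in a model built from functions of one variable. We then extract this model from an arbitrary method.

Fix $0<r<r_1<\rho$ and an odd integer $\nu\ge1/r$. Let $\Psi$ be the set of compactly supported $C^\infty$ functions $\psi\colon\mathbb R\to\mathbb R$ with $|\psi''|\le r_1$. The tangent to the parabola $\xi^2/2$ at the point $z$ is denoted by
$$\tau_z(\xi)=z\xi-z^2/2 .$$
Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The product of an affine function with $\chi(\xi^2/R^2)$ has second derivative $O(1/R)$. Therefore every affine function agrees, on any given bounded interval, with a member of $\Psi$. Put $\psi^0=0$, and choose $\psi^1\in\Psi$ equal to $\tau_1$ on $[0,2]$.

**LEMMA.** *Let $z^0,\dots,z^M\in\mathbb R^m$ and $U_0,\dots,U_M\colon\Psi^m\to\mathbb R$. Suppose that $U_j(\psi)$ depends only on the germs of $\psi_c$ at $z^j_c$, $c=1,\dots,m$. Let $V_j$ be its value when these are the germs of $\tau_{z^j_c}$. If $|U_j-U_{j-1}|\le\alpha$ on $\Psi^m$ for all $j$, then*
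$$|V_M-V_0|\le\Big(\frac Mr+(2m+1)\nu\Big)\alpha .$$

*Proof.* Let $z<z'$. Choose a smooth function $b$ supported in $(z,z')$ and symmetric about its midpoint, with $0\le b\le r_1/r$ and $\int b=z'-z$. Its second primitive which vanishes near $z$ is equal near $z'$ to
$$(z'-z)\Big(\xi-\frac{z+z'}2\Big)=\tau_{z'}(\xi)-\tau_z(\xi).$$
Let $l$ be affine and $|\theta|\le r$. Cutting off far away, we obtain a member of $\Psi$ equal to $l$ near $z$ and to $l+\theta(\tau_{z'}-\tau_z)$ near $z'$. The same holds for $z>z'$ by symmetry, and trivially for $z=z'$.

Regard $U_j$ as a function of $m$-tuples $l$ of affine functions, and put $\Delta_j=(\tau_{z^j_c}-\tau_{z^{j-1}_c})_{c\le m}$. We have shown that
$$|U_j(l+\theta\Delta_j)-U_{j-1}(l)|\le\alpha,\qquad|\theta|\le r.$$
Apply this to consecutive terms of the sequence $U_{j-1}(l)$, $U_j(l+\theta\Delta_j)$, $U_{j-1}(l+2\theta\Delta_j),\dots$. For odd $k$ we get
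$$|U_j(l+k\theta\Delta_j)-U_{j-1}(l)|\le k\alpha,\qquad|\theta|\le r. \tag{2}$$

Consider the points $(\theta_1,\dots,\theta_M)\in[r,\nu r]^M$ satisfying
$$\sum\theta_j\Delta_j=\sum\Delta_j,\qquad\sum\theta_j=M.$$
They form a polytope containing $(1,\dots,1)$. There are $2m+1$ scalar equations, so at a vertex all but at most $2m+1$ coordinates belong to $\{r,\nu r\}$. Take a vertex, and put $k_j=1$ if $\theta_j=r$ and $k_j=\nu$ otherwise. Then $\sum k_j\le M/r+(2m+1)\nu$. Starting from the tangents at $z^0$, apply (2) successively with $k=k_j$ and $\theta=\theta_j/k_j$. We end at the tangents at $z^M$, and the assertion follows. ∎

A *$q$-scheme* with $N$ rounds and $m$ cells assigns to each pair $(s,\psi)\in[0,1]\times\Psi^m$ a real *value* $u(s,\psi)$ and, for each round, a finite set of *probes* $(c,z)\in\{1,\dots,m\}\times\mathbb R$. We say that the cell $c$ is probed at $z$. The following conditions are required.

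* **(S1)** Suppose that $\psi'_c$ and $\psi_c$ have the same germ at $z$ for every probe $(c,z)$ of $(s,\psi)$ in the rounds before $k$. Then $(s,\psi')$ and $(s,\psi)$ have the same probes in round $k$ if $k\le N$, and the same value if $k=N+1$. (Here $\psi'$ denotes a second element of $\Psi^m$.)
* **(S2)** For each $(s,\psi)$, every cell is probed at no more than one point over all rounds.
* **(S3)** Every function $u(\cdot,\psi)$ is $q$-Lipschitz.
* **(S4)** For $e=0,1$, the pair $(e,(\psi^e,\dots,\psi^e))$ has value $e$, and all its probes have $z=e$.

No measurability of the probes is assumed.

**THEOREM 1.** *If there is a $q$-scheme with $N$ rounds, then $q\ge r^N$.*

*Proof.* Adjoin to $\Psi$ a symbol $*$, whose germ at each point $z$ is declared to be the germ of $\tau_z$. We extend the scheme to $\psi\in(\Psi\cup\{*\})^m$. Call $\varphi\in\Psi^m$ a *filling* of $(s,\psi)$ if it agrees with $\psi$ in the unstarred cells and has the same germs as $\psi$ at all probes of $(s,\varphi)$.

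A filling can be built round by round, beginning with $0$ in the starred cells. When a starred cell is probed for the first time, at $z$, replace its function by one equal to $\tau_z$ near $z$. By (S1) the probes up to and including this round do not change. By (S2) all later probes of that cell are again at $z$.

Induction on the rounds, using (S1), shows that all fillings have the same probes and value. We assign these to $(s,\psi)$. The same induction shows that the extended scheme satisfies (S1), and it clearly satisfies (S2).

If $C$ is a set of starred cells and $\varphi\in\Psi^C$, let $\psi[\varphi]$ be obtained by putting $\varphi$ in these cells. Conditions (S1) and (S2) have the following consequence.

**(P)** Suppose that $(s,\psi)$ first probes all cells $c\in C$ in the same round $k$, at points $z_c$. Then $(s,\psi[\varphi])$ has the same probes as $(s,\psi)$ in rounds $1,\dots,k$. Its value depends only on the germs of $\varphi_c$ at $z_c$, and equals $u(s,\psi)$ when these are the germs of $\tau_{z_c}$. If instead no cell of $C$ is probed, then $u(s,\psi[\varphi])=u(s,\psi)$ for all $\varphi$.

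Let $k(s,\psi)$ be the first round in which a starred cell is probed, or $N+1$ if there is no such round. We claim that $V=u(\cdot,\psi)$ is Lipschitz and that
$$|V'(s)|\le q\,r^{\,k(s,\psi)-N-1}\quad\text{outside a null set.} \tag{3}$$
We use induction on the number of stars. With no stars, this is (S3).

Suppose that $\psi$ has a star. By the induction hypothesis, all functions $u(\cdot,\psi[\varphi])$ with $C\ne\emptyset$ are $qr^{-N}$-Lipschitz. Take $C$ to be a single cell, and apply (P) and the Lemma with $M=1$ to any two values of $s$, using the point $0$ when the cell is not probed. This shows that $V$ is Lipschitz.

On the set where $k(s,\psi)=N+1$, the function $V$ coincides with the $q$-Lipschitz function obtained by replacing all stars by $0$. So (3) holds on this set.

The rest of $[0,1]$ is a finite union of sets
$$E=\{\,s\mid k(s,\psi)=k,\ \text{and $C$ is the set of starred cells probed in round $k$}\,\}.$$
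Fix one of them and put $\Lambda=qr^{k-N}$. Let $\hat E$ be a measurable hull of $E$ contained in the closure of $E$. For $s\in E$ and $\varphi\in\Psi^C$, property (P) gives $k(s,\psi[\varphi])\ge k+1$. By the induction hypothesis, the measurable set on which $|\partial_su(s,\psi[\varphi])|>\Lambda$ meets $E$ in a null set. It therefore meets $\hat E$ in a null set. Hence, for all $\varphi$ and $s<s'$,
$$|u(s',\psi[\varphi])-u(s,\psi[\varphi])|\le\Lambda(s'-s)+qr^{-N}\operatorname{meas}\big([s,s']\setminus\hat E\big). \tag{4}$$

Apart from a null set, every $s_0\in E$ is a density point of $\hat E$ at which $V$ is differentiable. Fix such a point and an integer $M$. As $h\to0_+$, we can choose points $s_j=s_0+jh+o(h)$ in $E$, $j=1,\dots,M$. For consecutive points the right side of (4) is $\Lambda h+o(h)$. By (P) and the Lemma,
$$|V(s_M)-V(s_0)|\le\Big(\frac Mr+(2m+1)\nu\Big)(\Lambda h+o(h)).$$
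Divide by $Mh$, let $h\to0_+$, and then let $M\to\infty$. We get $|V'(s_0)|\le\Lambda/r$, which proves (3).

Finally, take $\psi=(*,\dots,*)$. By (S4), $(\psi^e,\dots,\psi^e)$ is a filling of $(e,\psi)$ for $e=0,1$. Thus $1=V(1)-V(0)\le qr^{-N}$. ∎

A method need not resemble a scheme. It may make queries which do not move with $x$, or queries very close to one another. In the next proof we superpose many scales, in such a way that a query, or a pair of queries, can cause these difficulties at only one scale.

**THEOREM 2.** *Let $q<1$. Suppose that for every integer $d$ there is a $q$-method with $N$ rounds and width $w$ on some Hilbert space of dimension at least $d$. Then there is a $q$-scheme with $N$ rounds.*

*Proof.* Put $n=Nw$ and $m=2n$. Fix $0<\varepsilon<1/4$, a finite set $S\subset[0,1]$ containing $0,1$, and a finite set $A\subset\Psi$ containing $\psi^0,\psi^1$. We construct a scheme on $S\times A^m$ in which (S2) and (S4) hold up to $\varepsilon$, and then pass to a limit. Define positive numbers $\beta,\delta$ and an integer $J$ by
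$$\beta=\frac1{4(|S|+2)|A|^n},\qquad 9(n+1)\delta^2=\beta\varepsilon^2,\qquad J=\Big\lceil\frac{n+n^2}\beta\Big\rceil .$$
Fix a compactly supported smooth $\omega\colon\mathbb R\to[0,1]$ which equals $\tau_e$ near $[e-\frac14,e+\frac14]$ for $e=0,1$.

*Step 1. A finite family of functions.* The parameters $\Gamma,R_i,\lambda_i$ and the integers $P_i,d_i$ will be chosen in Step 2. Take mutually orthogonal subspaces $H_1,\dots,H_J$ of dimensions $d_1,\dots,d_J$, each with a fixed orthonormal basis. Write $y_i$ and $y_{<i}$ for the projections of $y$ onto $H_i$ and onto $H_{<i}=H_1\oplus\dots\oplus H_{i-1}$. Put $\eta_i=R_i/\sqrt{d_i}$. For a vertex $a$ of the cube $\{0,\eta_i\}^{d_i}\subset H_i$ put
$$g_i^a(y)=\chi\Big(\frac{\|y_i\|^2}{\Gamma^2R_i^2}\Big)\Big(\langle a,y_i\rangle-\frac{\|a\|^2}2\Big).$$

A *state of level $i$* consists of four items.

1. An *edge* $\{a,a+\eta_iv\}$ of the cube, where $v$ is a basis vector and $\langle a,v\rangle=0$. We write $z(y)=\langle y,v\rangle/\eta_i$.
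2. A *shift* $\sigma\in\{0,1/P_i,\dots,(P_i-1)/P_i\}$. It divides $H_{<i}$ into *cells*, which are products of intervals $\lambda_i[\sigma+k,\sigma+k+1)$, $k\in\mathbb Z$. For $i=1$ there is a single cell.
3. A *label* $\ell_c\in A$ for each of the finitely many cells $c$ which meet the set where $\|y_j\|\le2R_j$ for all $j<i$. The other cells have label $0$.
4. A *type*, which is a number $s\in S$ or one of two symbols $\mathrm{plain}_0,\mathrm{plain}_1$.

Fix a smooth function with values in $[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[\frac1{4P_i},1-\frac1{4P_i}]$. Products of its rescaled translates give a cutoff $\zeta_c(y_{<i})$ supported in the interior of each cell $c$. For $i=1$ we take $\zeta_c=1$. Call $y$ *marginal* if some coordinate of $y_{<i}/\lambda_i$ is within $1/(3P_i)$ of $\sigma+\mathbb Z$. Near a non-marginal point, the cutoff of its cell equals $1$. A given point is marginal for at most $\dim H_{<i}$ shifts.

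The state determines a point $x_i\in H_i$ and two functions $g_i,b_i$. For the type $\mathrm{plain}_e$ they are
$$x_i=a+e\eta_iv,\qquad g_i=g_i^{x_i},\qquad b_i(y)=\chi\Big(\frac{\|y_i-x_i\|^2}{\delta^2R_i^2}\Big).$$
For a type $s\in S$ they are
$$x_i=a+s\eta_iv,\qquad g_i=g_i^a+G_i,\qquad b_i(y)=\chi\Big(\frac{\|y_i-a\|^2-2\eta_i^2\omega(z(y))}{\delta^2R_i^2}\Big),$$
where
$$G_i(y)=\eta_i^2\sum_c\zeta_c(y_{<i})\,\ell_c(z(y)).$$
In the second case $g_i$ and $b_i$ do not depend on $s$. Given the states of all levels, put
$$B_i=b_1\cdots b_{i-1},\qquad p=\sum_{i=1}^JB_ig_i,\qquad f(y)=\frac{L+\mu}2\Big(\frac{\|y\|^2}2-p(y)\Big),\qquad x=\sum_{i=1}^Jx_i .$$

*Step 2. Choice of the parameters.* We arrange that $\Gamma\ge3$, $\eta_i\le1$, $\delta R_i\ge2$, and that for all states
$$\sup_y\|\nabla^2p(y)\|\le\rho,\qquad\|x-\nabla p(x)\|\le1-\rho. \tag{5}$$

Let $R_1\ge\dots\ge R_J=2/\delta$. As long as $\eta_i\le1$, the first and second derivatives of $b_i$ are $O((\delta R_i)^{-1})$ and $O((\delta R_i)^{-2})$. The function $g_i^a$ and its first two derivatives are $O(\Gamma R_i^2)$, $O(R_i)$ and $O(1/\Gamma)$. The implied constants depend only on $\chi$ and $\omega$, and not on the dimensions. Therefore
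$$\|\nabla^2(B_ig_i^a)\|=O\Big(\frac1\Gamma+\frac{JR_i}{\delta R_{i-1}}+\frac{\Gamma J^2R_i^2}{\delta^2R_{i-1}^2}\Big),$$
with only the first term for $i=1$. Choose $\Gamma$, and then $R_{J-1},\dots,R_1$, so that these norms are at most $(\rho-r_1)/(2J)$.

The other parameters are chosen for $i=1,\dots,J$ in turn. First take $\lambda_i$ and $P_i$ with
$$0<\lambda_i\le\varepsilon\eta_j\quad(j<i),\qquad n|A|^n\dim H_{<i}\le\beta P_i. \tag{6}$$
Now let $d_i\to\infty$, so that $\eta_i\to0$. Uniformly in the states and in $y$,
$$\nabla G_i=O(\eta_i),\qquad\nabla^2(B_iG_i)=\Big(B_i\sum_c\zeta_c\,\ell_c''(z(y))\Big)v\otimes v+O(\eta_i).$$
Take $d_i$ so large that the last remainder has norm at most $(\rho-r_1)/(2J)$, and that $\eta_i+\|\nabla G_i\|\le(1-\rho)/J$.

The coefficient of $v\otimes v$ has absolute value at most $r_1$, and the vectors $v$ of different levels are orthogonal. This gives the first inequality in (5). Near $x$, all the $b_i$ and all the cutoffs in the $g_i^a$ equal $1$. This gives the second.

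The parameters do not depend on the method. We may therefore take a $q$-method on a space $H$ with $\dim H\ge d_1+\dots+d_J$. By (5), $f\in\mathcal F$. Also $\hat x$ is the fixed point of the $\rho$-contraction $\nabla p$, so $\|x-\hat x\|\le1$. Now (1) yields
$$\|T_f(x)-x\|\le2\le\delta R_i,\qquad i=1,\dots,J. \tag{7}$$

Say that $y$ *reaches level $i$* if it lies in the closed support of $B_i$. If it does not, then it reaches no later level, and the germ of $f$ at $y$ does not depend on the state of level $i$. If $y$ reaches level $i$, then the formulas for $b_j$ give
$$\|y_j-x_j\|\le3\delta R_j,\qquad j<i. \tag{8}$$
In particular, its cell at level $i$ is one of those whose label may be chosen freely.

*Step 3. Choice of a level.* Choose the states of the levels independently. At each level choose the edge, the shift and the type uniformly and independently, and then choose the free labels uniformly and independently. This is a finite probability space. Run the method on $f$ from $x$. Call level $i$ *bad* if one of the following happens, where $z$, the cells and the type refer to level $i$.

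* **(a)** Some query $y$ reaches level $i$ and has $\|y_i-x_i\|>3\delta R_i$.
* **(b)** Two queries $y,y'$ belong to the same cell and have $|z(y)-z(y')|>\varepsilon$.
* **(c)** Some query is marginal.
* **(d)** The type is plain, and some point $y$ among the queries and the output has $\|y_i-x_i\|\le3\delta R_i$ and $|\langle y-x,v\rangle|>\varepsilon\eta_i$.

By (8), a query causing (a) reaches no later level. By (6), two queries causing (b) belong to different cells at every later level. Thus in each run (a) or (b) occurs at no more than $n+n^2$ levels. Hence there is a level $i$ at which the probability of (a) or (b) is at most $\beta$. Fix this level.

To estimate (c), fix the other levels, the edge and the type. The germ of $f$ at a non-marginal point is then determined by the point and the label of its cell, whatever the shift is. So a query with no marginal query in the earlier rounds is determined by its number and by the sequence of labels met in those rounds. Consequently, a marginal query in the earliest round containing one belongs to a set of at most $n|A|^n$ points, and this set does not depend on the shift or the labels. By (6), the probability of (c) is at most $\beta$.

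To estimate (d), condition on the other levels, on the type being one of the two plain types, and on the vertex $x_i$. The run is then determined, while $v$ is uniformly distributed over the basis of $H_i$. A vector of norm at most $3\delta R_i$ has at most $9\delta^2d_i/\varepsilon^2$ coordinates exceeding $\varepsilon\eta_i$ in absolute value. The probability of (d) is therefore at most $9(n+1)\delta^2/\varepsilon^2=\beta$.

We can now fix the other levels, and the edge and shift of level $i$, so that level $i$ is bad with conditional probability at most $3\beta$. Then it is not bad for *any* type and labels. Indeed, a run does not change when we alter labels outside the at most $n$ cells containing its queries. A single bad choice would thus give conditional probability at least $(|S|+2)^{-1}|A|^{-n}=4\beta$.

*Step 4. An approximate scheme.* Consider those queries of the two plain runs which reach level $i$. They belong to at most $m$ cells. Give these cells distinct numbers from $\{1,\dots,m\}$.

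For $(s,\psi)\in S\times A^m$, take the type $s$, give the cell numbered $c$ the label $\psi_c$, and give all other cells the label $0$. Run the method. Record a query $y$ as the probe $(c,z(y))$ if it reaches level $i$ and belongs to the cell numbered $c$. Record any other query as $(0,0)$, which does not count as a probe. Let $u(s,\psi)$ be the point of $[0,1]$ nearest to $z(T_f(x))$.

The answer to a query recorded as a probe $(c,z)$ depends on $\psi$ only through the germ of $\psi_c$ at $z$. The answers to the other queries do not depend on $\psi$. So (S1) holds, even for the full ordered lists of records. Since (b) does not occur, two probes of the same cell are at most $\varepsilon$ apart. The function $f$ does not depend on $s$, and $x$ moves with velocity $\eta_iv$, so (S3) on $S$ follows from (1).

For (S4), consider the run of type $\mathrm{plain}_e$, and let $y$ be one of its queries which reaches level $i$. Since (a), (c) and (d) do not occur, $\|y_i\|\le2R_i$, the point $y$ is not marginal, and $|z(y)-e|\le\varepsilon$. Hence near $y$ the cutoff in $g_i^a$ and the cutoff of its cell both equal $1$, and near $z(y)$ we have $\psi^e=\omega=\tau_e$. With $a'=a+e\eta_iv$, we have the identities
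$$\langle a',y_i\rangle-\tfrac12\|a'\|^2=\langle a,y_i\rangle-\tfrac12\|a\|^2+\eta_i^2\tau_e(z(y)),$$
$$\|y_i-a'\|^2=\|y_i-a\|^2-2\eta_i^2\tau_e(z(y)).$$
They show that the germs of $g_i$ and $b_i$ at $y$, and hence that of $f$, are the same for the type $\mathrm{plain}_e$ and for the pair $(e,(\psi^e,\dots,\psi^e))$.

The germs of $f$ also agree at queries which do not reach level $i$, and the starting points agree. The two runs are therefore identical. Thus all probes of this pair satisfy $|z-e|\le\varepsilon$. By (7) and the absence of (d), its value is within $\varepsilon$ of $e$.

*Step 5. Passage to the limit.* Direct the triples $(S,A,\varepsilon)$ by increasing $S,A$ and decreasing $\varepsilon$. Extend each approximate scheme arbitrarily to all pairs $(s,\psi)$. We obtain a net in the compact space
$$\Big([0,1]\times\big(\{0,\dots,m\}\times[-\infty,\infty]\big)^n\Big)^{[0,1]\times\Psi^m}.$$
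Take the limit of a convergent subnet, and keep as probes the records with $c\ne0$ and finite $z$. Conditions (S2), (S3) and (S4) are immediate.

Let $\psi,\psi'$ satisfy the hypothesis of (S1) for the limit. Let $(c,z)$, $c\neq0$, be a limiting record of $(s,\psi)$ before round $k$. Then $\psi_c$ and $\psi'_c$ agree on a neighbourhood of $z$. For $z=\pm\infty$ this is true because their supports are compact. Hence the hypothesis of (S1) holds eventually along the subnet. So does its conclusion, which passes to the limit. ∎

**THEOREM 3.** *Let $N,w\ge1$. If $H$ is infinite-dimensional, then*
$$Q(H,N,w)=\Big(\frac{L-\mu}{L+\mu}\Big)^N .$$
*Moreover, $Q(\mathbb R^d,N,w)$ tends to the same number as $d\to\infty$ with $\mu,L,N,w$ fixed.*

*Proof.* By Theorem A, the operator $(I-\frac2{L+\mu}\nabla f)^N$ gives $Q\le\rho^N$ in every dimension. If either assertion were false, the hypothesis of Theorem 2 would hold for some $q<\rho^N$. Choose $r<r_1<\rho$ with $q<r^N$. Theorem 2 gives a $q$-scheme, contrary to Theorem 1. ∎

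**NOTE.** Bounds on higher derivatives do not change the result. Fix $k_0\ge3$ and $\gamma>0$, and require (1) only for those $f\in\mathcal F$ whose derivatives of orders $3,\dots,k_0$ have norm at most $\gamma$ everywhere. For each $(S,A,\varepsilon)$, the proof of Theorem 2 uses finitely many functions, whose derivatives of these orders are bounded. Replacing $f$ by $R^2f(\cdot/R)$ preserves $\mathcal F$ and multiplies the bound on the $k$-th derivative by $R^{2-k}$. For large $R$ the proof thus applies to the method $x\mapsto R^{-1}T_{R^2f(\cdot/R)}(Rx)$, and Theorem 3 remains true.

**EXAMPLE.** We show that
$$Q(\mathbb R^d,N,2d+2)\le23\,d\,\kappa^{3/2}e^{-(N-1)/(2\sqrt\kappa)}. \tag{9}$$
The idea is to start the accelerated method only at lattice points, which do not move with $x$.

Let $Y_f$ be the map of Theorem B with $n=N-1$, and put $\varepsilon=\sqrt{1+\kappa}\,e^{-n/(2\sqrt\kappa)}$. Use the Freudenthal–Kuhn triangulation of the lattice $h\mathbb Z^d$, in which each cube is divided according to the order of the coordinates. Each simplex has diameter $h\sqrt d$ and an edge of length $h$ parallel to each axis. Let $Y^h$ be the continuous map which is affine on each simplex and equals $Y_f$ at the vertices.

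The function $\gamma(x)=\|\nabla f(x)\|/L$ is $1$-Lipschitz, and $\gamma(x)\le\|x-\hat x\|\le\kappa\gamma(x)$. Put $T_f(x)=x$ if $\gamma(x)=0$. If $h\le\gamma(x)\le2h$, where $h$ is an integer power of $2$, put
$$T_f(x)=\Big(2-\frac{\gamma(x)}h\Big)Y^h(x)+\Big(\frac{\gamma(x)}h-1\Big)Y^{2h}(x).$$
The definitions agree where they overlap. The first round finds $\gamma(x)$. In the other rounds the accelerated method is run from the at most $2d+2$ vertices of two simplices containing $x$.

Put $D=2\varepsilon(\kappa+\sqrt d)$, and let $h\le\gamma(x)\le2h$. Every vertex of a simplex of either triangulation containing $x$ is within $2h(\kappa+\sqrt d)$ of $\hat x$. Its image under $Y_f$ is therefore within $Dh$ of $\hat x$. On such a simplex the partial derivatives of the interpolant have norm at most $2D$, so its Lipschitz constant is at most $2D\sqrt d$. Also $\|Y^{2h}(x)-Y^h(x)\|\le2Dh$. It follows that
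$$\limsup_{y\to x}\frac{\|T_f(y)-T_f(x)\|}{\|y-x\|}\le2D(\sqrt d+1)\le16\,d\kappa\varepsilon .$$
This holds at $\hat x$ too, since $\|T_f(y)-\hat x\|\le D\gamma(y)\le D\|y-\hat x\|$. Hence $T_f$ is $16d\kappa\varepsilon$-Lipschitz, and (9) follows.

For $\kappa\ge18$, every $d$ and all sufficiently large $N$, the right side of (9) is smaller than $\rho^N$. Making the queries one at a time, we also obtain a $\frac12$-method of width one on $\mathbb R^d$ with $O(d\sqrt\kappa\log(2d\kappa))$ rounds. In infinite dimension, by Theorem 3, a $\frac12$-method of any fixed width needs at least $\frac12(\kappa-1)\ln2$ rounds.

## 3. Limits of the method of contractible mappings

One may try to improve the contraction constant by adding memory and changing the metric. Theorem 3 excludes this as well.

**THEOREM 4.** *Let $H$ be infinite-dimensional, let $Z$ be a metric space, and let $\iota\colon H\to Z$ and $\pi\colon Z\to H$ be Lipschitz maps, all independent of $f$. For $f\in\mathcal F$ let $\Phi_f\colon Z\to Z$ be such that $\Phi_f(\xi)$ is determined by $\xi$ and by the germs of $f$ at $w$ points depending only on $\xi$. Suppose that every $\Phi_f$ is $q$-Lipschitz and that $\pi(\Phi_f^N(\iota(\hat x)))=\hat x$ for all $N$. Then $q\ge\rho$.*

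*Proof.* The operators $\pi\circ\Phi_f^N\circ\iota$ form a method with $N$ rounds and width $w$. By Theorem 3, $\operatorname{Lip}(\pi)\operatorname{Lip}(\iota)\,q^N\ge\rho^N$. Let $N\to\infty$. ∎

The endpoint $2/L$ found in [1] also has a general form. The implicit step $(I+t\nabla f)^{-1}$ and the gradient flow at time $t$ contract with constants $1/(1+t\mu)$ and $e^{-t\mu}$. Both are $1-t\mu+o(\mu)$ as $\mu\to0_+$, whereas $\rho^N=1-2N\mu/L+o(\mu)$. In infinite dimension, methods with $N$ rounds can therefore have constants $1-t\mu+o(\mu)$ only if $t\le2N/L$.

The closest earlier results concern methods of a prescribed form. Dahlquist and Jeltsch [6], and Sanz-Serna and Zygalakis [7, Theorem 2.2], obtain the threshold $2N/L$ for explicit $N$-stage Runge–Kutta methods satisfying an algebraic sufficient condition for contractivity. Lessard and Seiler [8] show that $\rho$ is the best rate which the sector condition can certify for a linear time-invariant method. Attia and Koren [9] prove that Nesterov's method for convex functions can be exponentially sensitive to its starting point. They do so by choosing the curvature separately at successive queries, and this idea lies behind our Lemma. Theorem 3 gives the exact constant with no assumption on the form of a deterministic method, and it allows parallel queries and derivatives of all orders.

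Jang and Ryu [10] prove that higher derivatives do not improve the error of Picard iteration for general smooth contractions. By Theorem B the corresponding statement about the error is false for the operators $I-t\nabla f$. Theorem 3 shows that, in infinite dimension, it is true for the Lipschitz constant. Local oracles and the use of high dimension to hide a direction go back to Nemirovski and Yudin [4]. The vertex argument in the Lemma is that of the Shapley–Folkman lemma, and shifted grids and Whitney-type dyadic interpolation are standard devices.

Because it uses compactness, our proof gives no explicit dimension from which $Q(\mathbb R^d,N,w)$ is close to $\rho^N$. It also does not cover randomized methods which contract only in the mean.
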